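# Decentralized Linear Encoding on Every Undirected Network, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized encoding, $K$ sources each hold a field element, and each of $R$ sinks requires a prescribed linear combination of these elements. Wang and Raviv determined the order of the cost of universal linear algorithms in a fully-connected homogeneous network. We determine the number of rounds that such algorithms need on every connected undirected network, up to factors polylogarithmic in the number of processors, sources and sinks. The finite field, the integer link capacities and the placement of sources and sinks are arbitrary.

The answer is a quadratic counterpart of the max-flow min-cut theorem. For a partition of the processors, multiply the number of symbols that each part can gather by the number that it can scatter, and sum over the parts. This sum must cover the number of source–sink pairs, and likewise for every subset of the sources and sinks. The lower bound holds even for linear algorithms that are tailored to the code and handle only a majority of all codes. The upper bound uses only broadcast and reduce trees. We also give a randomized construction of a universal algorithm that is optimal up to polylogarithmic factors, and up to a factor of 2 over exponentially large fields.

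## I. Introduction

Sensor networks, peer-to-peer storage and blockchains generate data at many places, and must encode it without a coordinator. Wang and Raviv [1], [2] formalized this task, which we state with an arbitrary placement of its participants.

**Definition 1 (Decentralized encoding).** Let $V$ be a set of $N$ processors. A set $\mathcal S$ of $K\ge1$ *sources* and a set $\mathcal T$ of $R\ge1$ *sinks*, together called *terminals*, reside at the processors. A processor may host any number of terminals. Source $i$ holds $x_i\in\mathbb F_q$. An algorithm *computes* a matrix $\mathbf A\in\mathbb F_q^{K\times R}$, known to all processors, if for every input $\mathbf x$ each sink $j$ obtains $(\mathbf x\mathbf A)_j$.

Here $[\mathbf I\mid\mathbf A]$ generates a systematic code. The case in which each processor hosts one source and one sink is the *all-to-all encode* operation. For a fully-connected network with $p$ ports per processor, [1] shows that a *universal* algorithm, whose schedule serves all matrices, sends about $\sqrt K/p$ symbols in sequence.

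The systems that motivate the problem are seldom fully connected. In a general network, encoding is slowed by long distances and narrow cuts. It is also slowed by a shortage of places where many inputs can be mixed into many outputs, which is the cause of the $\sqrt K$ above. We show that a single family of inequalities accounts for all of these effects.

### Communication model

The network is a connected undirected graph $G=(V,E)$. In each round, link $e$ carries up to $c_e$ elements of $\mathbb F_q$ in each direction, where $c_e$ is a positive integer. As in [1], algorithms are *linear*: each transmitted symbol and each output is a linear combination of the processor's inputs and the symbols it received in earlier rounds. Local computation and storage are free, and every algorithm takes at least one round. We study two metrics.

- $T_{\rm univ}$ is the least $T$ such that every matrix can be computed in $T$ rounds. Using all links fully is a schedule for all matrices, so this is the cost of the best universal algorithm.
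- $T_{\rm spec}$ is the least $T$ such that more than half of all matrices can be computed in $T$ rounds, each by its own specific algorithm.

Throughout, $n=N+K+R$, and all implied constants are absolute.

**Remark 1.** As in [1], a data vector may be treated as one symbol, with capacities measured in vectors. Array codes, which mix the $W$ coordinates of the vectors arbitrarily, are covered by using $W$ terminals per vector.

### Our Contributions

For sources $I$, sinks $J$ and processors $P$, let $\phi(I,P)$ be the largest number of symbols of $I$ that can be forwarded into $P$ within $T$ rounds. Let $\psi(J,P)$ be the largest number of sinks of $J$ that can each receive a separate symbol from $P$ within $T$ rounds. Both are ordinary maximum flows. Let $\tau$ be the least $T\geq1$ such that

$$\sum_{P\in\mathcal P}\phi(I,P)\,\psi(J,P)\ \ge\ |I|\,|J|$$

for all $I\subseteq\mathcal S$, all $J\subseteq\mathcal T$ and all partitions $\mathcal P$ of $V$. In the model above, we prove the following.

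- On every network and over every finite field,
$$\Omega(\tau/\log^8 n)\ \le\ T_{\rm spec}\ \le\ T_{\rm univ}\ \le\ O(\tau\log^7n).$$
The upper bound is attained by broadcasting each input along a tree and reducing each output along a tree. Thus, for at least half of all codes, no linear algorithm improves on trees by more than a polylogarithmic factor (Theorem 3).
- The trees match latency and link loads simultaneously. If any schedule with at most $n^2$ rounds computes more than half of all matrices, then trees suffice whose depth is within a polylogarithmic factor of its number of rounds, and whose load on each link is within such a factor of its load (Theorems 1 and 2).
- A randomized procedure, polynomial in $n$, the total capacity and $\log q$, finds a universal algorithm with $O(T_{\rm spec}\log^9n)$ rounds. If $q>(2KRT_{\rm univ})^{KR}$, the algorithm takes at most $2T_{\rm univ}$ rounds (Theorem 4).

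## II. Related works

Most closely related are [1], [2], which introduce prepare-and-shoot and prove a lower bound by counting coding schemes. Earlier work treats a multi-reduce operation [3] and decentralized encoding of random codes [4]. Counting coefficients does not suffice on general networks, and neither do cut-set bounds. Section VI gives a network on which both miss the truth by a polynomial factor.

In network coding, we use the transfer matrices of Koetter and Médard [5] and the random coding of Ho et al. [6]. Appuswamy and Franceschetti [7] give an algebraic test for computing a given linear function at one receiver, and show that the cut condition can be insufficient. Dimension arguments for the matrices computed by a fixed graph appear in [8], [9].

Haeupler, Wajc and Zuzic [10] characterize the completion time of multiple unicasts on every undirected network, up to polylogarithmic factors. Yang [11] characterizes the bandwidth of all-gather, all-reduce and scan. These tasks do not include general linear maps.

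Hu, Koutris and Blanas [12] study Cartesian products on tree networks, where every pair of items must meet at some node. They prove a matching lower bound that involves a sum of squared link capacities, a precursor of our inequality; see [13] for joins on trees. Our setting has arbitrary graphs and accounts for latency. Moreover, our lower bound must allow coding, under which pairs need not meet.

Grohe and Marx [14] obtain pairwise intersecting subgraphs from random walks between well-linked vertices. We instead use a branching process and the second moment method, as in percolation [15]. Other borrowed tools are region growing [16], metrics that mix lengths with hop counts [17], minimax over link lengths [18], and random delays [19].

## III. General framework

**Definition 2 (Schedule).** A schedule with $T$ rounds is a finite set of *slots*. Each slot carries one symbol, and has a sender, a different receiver, and a round in $[1,T]$. The *load* $C_e$ is the number of slots between the two ends of $e$.

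We also regard each source as a slot received by its processor in round $0$, and each sink as a slot sent by its processor in round $T+1$. A *junction* is a pair of slots $(\sigma,\sigma')$ such that the receiver of $\sigma$ sends $\sigma'$ in a later round. A *coding scheme* assigns a coefficient to each junction.

A *chain* is a nonempty sequence of slots in which consecutive slots form junctions. It traces a walk with at most $T$ links. The *full schedule* of a network has $c_e$ slots in each direction of $e$ in each round, so $C_e=2Tc_e$.

**Definition 3 (Partition condition).** Let $\phi(I,P)$ be the maximum number of disjoint chains from sources in $I$ to slots received in $P$. Let $\psi(J,P)$ be the maximum number of disjoint chains from slots sent in $P$ to sinks in $J$. A schedule satisfies the *partition condition with slack* $\lambda\ge1$ if

$$\sum_{P\in\mathcal P}\phi(I,P)\,\psi(J,P)\ \ge\ |I|\,|J|/\lambda \tag{1}$$

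for all $I\subseteq \mathcal S$, $J\subseteq\mathcal T$ and all partitions $\mathcal P$ of $V$.

Thus $\tau$ is the least $T$ for which the full schedule has slack $1$.

**Definition 4 (Tree algorithm).** A *tree system* assigns to each terminal a tree in the network, rooted at its processor, such that every source tree shares a processor with every sink tree.

The associated algorithm first broadcasts each $x_i$ along its tree. For each pair $(i,j)$, one common processor forms $\mathbf A_{ij}x_i$. Then each sink collects the sum of its terms along its tree. Let $T_{\rm tree}$ be the least number of rounds of such an algorithm.

Tree algorithms are universal. Broadcasting the inputs one at a time along spanning trees is one of them. Hence

$$T_{\rm spec}\le T_{\rm univ}\le T_{\rm tree}\le KN. \tag{2}$$

## IV. Universal algorithms on a fixed schedule

Fix a schedule, and let $\theta$ be the vector of junction coefficients. Arrange them in a nilpotent matrix $\Theta$ indexed by the slots, and let $\mathbf H(\theta)=(\mathbf I-\Theta)^{-1}$. The coding scheme computes the $\mathcal S\times\mathcal T$ block $\mathbf F(\theta)$ of $\mathbf H(\theta)$, whose entries have degree at most $T+1$.

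Let $\mathbf a_\sigma(\theta)$ be column $\sigma$ of $\mathbf H(\theta)$, restricted to $\mathcal S$. Let $\mathbf b_\sigma(\theta)$ be row $\sigma$, restricted to $\mathcal T$. Since $\mathbf H(\theta)-\mathbf H(\theta')=\mathbf H(\theta)(\Theta-\Theta')\mathbf H(\theta')$, we have

$$\mathbf F(\theta)-\mathbf F(\theta')=\sum_{(\sigma,\sigma')}(\theta_{\sigma\sigma'}-\theta'_{\sigma\sigma'})\,\mathbf a_\sigma(\theta)\,\mathbf b_{\sigma'}(\theta'). \tag{3}$$

Let $\mathbf M(\theta,\theta')$ have one row for each pair in $\mathcal S\times\mathcal T$ and one column for each junction. The column of $(\sigma,\sigma')$ lists the entries of $\mathbf a_\sigma(\theta)\mathbf b_{\sigma'}(\theta')$. Let $\rho(I,J)$ be the rank of the rows in $I\times J$ over the rational function field $\mathbb F_q(\theta,\theta')$.

### A. Lower bounds

**Lemma 1.** For every partition $\mathcal P$, we have $\rho(I,J)\le\sum_{P\in\mathcal P}\phi(I,P)\psi(J,P)$.

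*Proof.* By Menger's theorem, some $\phi(I,P)$ slots meet every chain from $I$ to a slot received in $P$. Split each such chain at the last of these slots. This expresses $\mathbf a_\sigma|_I$, for every $\sigma$ received in $P$, as a combination of the vectors $\mathbf a|_I$ of the separating slots. Hence these vectors span at most $\phi(I,P)$ dimensions.

Symmetrically, the vectors $\mathbf b_{\sigma'}|_J$ with $\sigma'$ sent in $P$ span at most $\psi(J,P)$ dimensions. The junctions located in $P$ therefore contribute at most the product to the rank. ∎

In positive characteristic, the rank of the Jacobian need not bound the size of the image of a polynomial map. We use (3) in its place, together with the following fact.

**Wiebe's lemma** ([20]; see also [21, Sec. 2.3]). *Let $\mathcal O$ be a regular local ring of dimension $d$ with maximal ideal $\mathfrak m=(y_1,\dots,y_d)$, and let $\mathbf M'\in\mathcal O^{d\times d}$. If the entries of $\mathbf M'\mathbf y$ generate an $\mathfrak m$-primary ideal, then $\det\mathbf M'$ lies outside this ideal. In particular, $\det\mathbf M'\neq0$.*

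**Lemma 2.** Let $m=|I||J|\geq 1$ and $\rho=\rho(I,J)$. As $\theta$ ranges over the coding schemes over $\mathbb F_q$, the number of values of the $I\times J$ block of $\mathbf F(\theta)$ is at most

$$\binom{m(q-1)(T+1)+\rho}{\rho}.$$

*Proof.* Let $f_1,\dots,f_m$ be the entries of the block, ordered so that $f_1,\dots,f_d$ is a maximal algebraically independent subset. Extend it by a set $\eta$ of variables to a transcendence basis of $\mathbb F_q(\theta)$. Denote the remaining variables by $\xi_1,\dots,\xi_d$, and let $\mathbb K=\mathbb F_q(\eta)$.

Consider the monomials in $f_1,\dots,f_m$ with all exponents below $q$. On $\mathbb F_q$-points they span all functions of $(f_1,\dots,f_m)$. So the dimension of their span is at least the number of values.

The variables $\eta$ are algebraically independent over $\mathbb F_q(f_1,\dots,f_m)$, since this field is algebraic over $\mathbb F_q(f_1,\dots,f_d)$. Hence monomials that are linearly independent over $\mathbb F_q$ remain so over $\mathbb K$. They are polynomials in $\xi$ over $\mathbb K$ of degree at most $m(q-1)(T+1)$. This proves the bound with $d$ in place of $\rho$.

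It remains to show that $\rho\ge d$, and we may assume $d\geq1$. Substituting $\eta'=\eta$ in (3) gives

$$f_i(\xi)-f_i(\xi')=\sum_{j=1}^d\mathbf M'_{ij}\,(\xi_j-\xi'_j),\qquad i=1,\dots,d,$$

where $\mathbf M'$ is a specialization of a square submatrix of the rows $I\times J$ of $\mathbf M$. Let $\mathcal O$ be the localization of $\mathbb K(\xi')[\xi]$ at $\mathfrak m=(\xi-\xi')$. Let $\mathfrak a\subseteq\mathfrak m$ be generated by the left-hand sides.

Each $\xi_j$ is algebraic over $\mathbb K(f_1,\dots,f_d)$, so $p_j(f_1(\xi),\dots,f_d(\xi),\xi_j)=0$ for some nonzero polynomial $p_j$ over $\mathbb K$. Therefore $p_j(f_1(\xi'),\dots,f_d(\xi'),\xi_j)\in\mathfrak a$. This is a nonzero polynomial in $\xi_j$ alone, because $f_1(\xi'),\dots,f_d(\xi')$ are algebraically independent over $\mathbb K$. In $\mathcal O$ it equals a unit times a power of $\xi_j-\xi'_j$. Thus $\mathfrak a$ is $\mathfrak m$-primary, and Wiebe's lemma gives $\det\mathbf M'\ne0$. ∎

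**Theorem 1.** If a schedule with $T$ rounds computes more than half of the matrices in $\mathbb F_q^{K\times R}$, then it satisfies the partition condition with slack $O(\log(T+2))$. If it computes all of them and $q>(2KRT)^{KR}$, then $\rho(\mathcal S,\mathcal T)=KR$.

*Proof.* Take nonempty $I$ and $J$, with $m$ and $\rho$ as in Lemma 2. The $I\times J$ block takes more than $q^m/2$ values. This number is at least $2$ and at least $q^{m/2}$. So $\rho\ge1$, and with $z=m/\rho$, Lemma 2 gives

$$q^{m/2}\le\big(3zq(T+1)\big)^{\rho}.$$

Hence either $z\le2$ or $2^{z/2-1}\le3z(T+1)$. In both cases $z=O(\log(T+2))$, and Lemma 1 gives the first claim.

For the second claim, let $m=KR$. Lemma 2 gives $q^m\le(2mqT)^\rho$. If $\rho\le m-1$, this forces $q\le(2mT)^{m-1}$, a contradiction. ∎

### B. Random prepare-and-shoot

The rank of $\mathbf M$ also yields an algorithm. As in [1], the matrix $\mathbf A$ enters only through a local step between spreading the inputs and collecting the outputs.

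**Lemma 3.** Suppose that $\rho(\mathcal S,\mathcal T)=KR$ and $q^b\ge2KRT$. For uniformly random $\theta,\theta'$ over $\mathbb F_{q^b}$, the matrix $\mathbf M(\theta,\theta')$ has rank $KR$ with probability at least $1/2$. Whenever it does, replacing each slot by $2b$ slots gives a schedule that computes every matrix.

*Proof.* The entries of $\mathbf M$ have degree at most $T$, so the first claim follows from the Schwartz–Zippel lemma.

Given $\mathbf A$, solve the linear system $\mathbf A=\sum y_{\sigma\sigma'}\mathbf a_\sigma(\theta)\mathbf b_{\sigma'}(\theta')$. Let each slot carry two elements $z_\sigma,z'_\sigma$ of $\mathbb F_{q^b}$. At source $i$ they are $x_i$ and $0$. At all other slots,

$$z_{\sigma'}=\sum_\sigma\theta_{\sigma\sigma'}z_\sigma,\qquad z'_{\sigma'}=\sum_\sigma\big(\theta'_{\sigma\sigma'}z'_\sigma+y_{\sigma\sigma'}z_\sigma\big).$$

Then $z_\sigma=\mathbf x\mathbf a_\sigma(\theta)$. The values $z'$ at the sinks form the vector $\sum y_{\sigma\sigma'}z_\sigma\mathbf b_{\sigma'}(\theta')=\mathbf x\mathbf A$. All operations are $\mathbb F_q$-linear. ∎

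**Lemma 4.** The full schedule with $T_{\rm tree}$ rounds has $\rho(\mathcal S,\mathcal T)=KR$. Consequently, $\tau\le T_{\rm tree}$.

*Proof.* Let $\theta$ perform the broadcasts of an optimal tree algorithm, and let $\theta'$ perform its reduce operations. The processor that forms $\mathbf A_{ij}x_i$ receives $x_i$ in some slot $\sigma$, and later sends its partial sum for $j$ in some slot $\sigma'$. Then $\mathbf a_\sigma(\theta)\mathbf b_{\sigma'}(\theta')$ is the matrix with a single $1$, in position $(i,j)$. So $\mathbf M$ has full row rank, and Lemma 1 gives slack $1$. ∎

## V. Tree systems from the partition condition

Fix a schedule with $T$ rounds that satisfies (1) with $1\le\lambda=O(\log n)$. In this section, the links are the pairs of processors with $C_e\ge1$. We assume $K\le R$. This loses no generality, since reversing the schedule exchanges sources with sinks and $\phi$ with $\psi$, and preserves the loads.

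We first distribute *atoms* over the processors, to mark where trees should meet. Then, for arbitrary link lengths, we construct short random subgraphs that visit all atoms evenly. Two such subgraphs meet with probability $\Omega(1/\log n)$, even if they were built for different lengths. This last property lets us apply the minimax theorem.

### A. Atoms

Let

$$\lambda'=\lambda(1+\ln N),\qquad Z=\lceil4\lambda'N\rceil,\qquad t=\lceil4\lambda'\ln(2R)\rceil .$$

Note that $Z\ge4$ and $t\ge2\lambda$. For $X\subseteq V$, we write $\mathcal S(X)$, $\mathcal T(X)$ and $\Omega(X)$ for the sources, sinks and atoms located in $X$.

**Lemma 5.** There is a set $\Omega$ of $RZ$ atoms, each located at a processor, with the following properties.

1. Each sink *owns* $Z$ atoms, and is joined to each of them by a walk with at most $T$ links, called a *tether*. The tethers traverse each link $e$ at most $tZC_e$ times in total.
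2. For every $X\subseteq V$, we have $|\Omega(X)|\le t\,(Z/K)\,\phi(\mathcal S,X)\,\psi(\mathcal T,X)$.

*Proof.* Fix a nonempty $J\subseteq\mathcal T$, and give each $P\subseteq V$ the cost $\phi(\mathcal S,P)\psi(J,P)$. The cost is monotone in $P$, so by (1) every cover of $V$ costs at least $K|J|/\lambda$. The integrality gap of weighted set cover on $N$ points is at most $1+\ln N$ [22]. By linear programming duality, there are weights $\mu\ge0$ on $V$ such that $\mu(V)\ge K|J|/\lambda'$ and $\mu(P)$ never exceeds the cost of $P$.

Let $y(v)=\lfloor Z\mu(v)/K\rfloor$. Then

$$y(V)\ge\frac{Z|J|}{2\lambda'},\qquad y(P)\le\frac ZK\,\phi(\mathcal S,P)\psi(J,P)\le Z\psi(J,P). \tag{4}$$

Give each slot capacity $Z$, and let each processor $v$ supply $y(v)$ units to the slots that it sends. A cut that spares exactly the supplies in $P$ has capacity at least $y(V\setminus P)+Z\psi(J,P)\ge y(V)$. By the integral max-flow min-cut theorem, there are $y(V)$ chains ending in $J$, of which $y(v)$ start at $v$, that use each slot at most $Z$ times. In particular, at most $Z$ of them end at any one sink.

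Repeat this step, always taking $J$ to be the sinks that have so far received $z_j<Z$ chains. Consider the potential $\sum_{j\in J}(2Z-z_j)$. A step lowers it by at least the number of new chains, which by (4) is at least a $1/(4\lambda')$ fraction of it. The potential starts at $2ZR$, and exceeds $Z$ while $J\ne\emptyset$. So the process ends within $t$ steps.

Keep exactly $Z$ chains per sink, and place an atom at the start of each. Summing the slot capacities and the bounds (4) over the steps gives both properties. ∎

### B. An isoperimetric inequality

Define

$$s(m)=\min\Big\{K,\sqrt{mK/Z}\Big\},\qquad u(m)=\frac m{s(m)}=\max\Big\{\frac mK,\sqrt{mZ/K}\Big\},$$

and let $\kappa=4t+3\lambda\sqrt t=O(\lambda\log^2n)$. Both $s$ and $u$ are nondecreasing, and $u(4m)\le4u(m)$.

Fix link *lengths* $\ell_e\ge0$, and let $\Lambda=\sum_eC_e\ell_e$. For a *scale* $r>0$, give link $e$ the *weight* $\ell_e/r+1/T$. Let $X^{+a}$ be the set of processors within weighted distance $a$ of $X$. Let $\operatorname{vol}(X)$ be the sum of $C_e\ell_e/r$ over the links with an end in $X^{+12}$.

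**Lemma 6.** If $X^{+12}$ contains at most half of the atoms, then $|\mathcal S(X)|$ and $s(|\Omega(X)|)$ are both at most $\kappa\operatorname{vol}(X)$.

*Proof.* Write $v=\operatorname{vol}(X)$. We begin with two observations.

(i) *Let $0\le a\le10$. Consider a family of walks, each with at most $T$ links, one end in $X^{+a}$ and the other end outside $X^{+(a+2)}$. If the family traverses each link $e$ at most $bC_e$ times, then it has at most $bv$ members.*

Indeed, follow a walk from its inner end until it first leaves $X^{+(a+2)}$. This segment has weight more than $2$, and the terms $1/T$ contribute at most $1$. So its length exceeds $r$, and all its links have an end in $X^{+12}$. Now sum over the family.

(ii) *Let $0\le a\le8$. If one of $I\subseteq\mathcal S$ and $J\subseteq\mathcal T$ lies inside $X^{+a}$ and the other lies outside $X^{+(a+4)}$, then $\min\{|I|,|J|\}\le2\lambda v$.*

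Say that $I$ lies inside, the other case being symmetric. Let $P=X^{+(a+2)}$. By (i), $\phi(I,V\setminus P)\le v$ and $\psi(J,P)\le v$. Applying (1) to $\{P,V\setminus P\}$ gives $|I||J|\le\lambda v(|I|+|J|)$, which proves (ii).

If $v\ge K/(4t)$, the lemma is immediate. Otherwise $2\lambda v\le tv<K/4$. At least $RZ/2$ atoms lie outside $X^{+12}$. By (i), applied to the tethers, at most $tZv<RZ/4$ of them are owned by sinks in $X^{+10}$. So more than $R/4\ge K/4$ sinks lie outside $X^{+10}$.

By (ii) with $a=6$, we get $|\mathcal S(X^{+6})|\le2\lambda v<K/4$. This proves the claim about sources. It also shows that more than $3K/4$ sources lie outside $X^{+6}$, so (ii) with $a=2$ gives $|\mathcal T(X^{+2})|\le2\lambda v$.

By (i) with $a=0$, both $\phi(\mathcal S,X)$ and $\psi(\mathcal T,X)$ are now at most $2\lambda v+v\le3\lambda v$. Lemma 5 yields $\sqrt{|\Omega(X)|K/Z}\le3\lambda\sqrt t\,v$. ∎

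Let $D=24\lceil\log_2|\Omega|\rceil+12=O(\log n)$ and $h=DT$. Let $B(x,r)$ be the set of processors that can be reached from $x$ by a walk with at most $h$ links and length at most $r$. Let $g(x)$ be the least $r$ such that $B(x,r)$ contains more than half of the atoms, or $\infty$ if there is none. We use the same notation for a source or an atom located at $x$.

**Lemma 7.** Let $r>0$ and $m\ge1$.

(a) At most $4\kappa D\Lambda/r$ sources $i$ have $g(i)>r$.

(b) Let $U\subseteq\Omega$. Suppose that for each $\omega\in U$ we have $g(\omega)>r$, and $B(\omega,r)$ contains at most $m$ atoms of $U$. Then $|U|\le4\kappa D\,u(m)\Lambda/r$.

*Proof.* Call the sources in (a), or the atoms of $U$ in (b), *items*. There are at most $|\Omega|$ items. Use the weights at scale $r/D$. Then the weighted ball of radius $D$ around $x$ is contained in $B(x,r)$.

While items remain, pick one, located at $x$. Take the least integer $k\ge0$ such that the weighted ball of radius $24(k+1)$ around $x$ contains at most twice as many remaining items as the ball of radius $24k$. Then $k\le\log_2|\Omega|$. The remaining items in the smaller ball form a *cluster*, and we let $X$ be the set of their processors. Remove all items in the larger ball.

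The clusters contain at least half of the items. Different sets $X$ are at weighted distance more than $24$, so the sets $X^{+12}$ are disjoint. Each link has two ends, and hence

$$\sum_X\operatorname{vol}(X)\le2D\Lambda/r.$$

Also $X^{+12}\subseteq B(x,r)$ and $g(x)>r$, so Lemma 6 applies to every $X$. In (a), a cluster has at most $\kappa\operatorname{vol}(X)$ items. In (b), a cluster has $a\le m$ items, and

$$a=u(a)s(a)\le u(m)\,s(|\Omega(X)|)\le u(m)\,\kappa\operatorname{vol}(X).$$

Summing over the clusters proves both claims. ∎

### C. Plans

Let $L=\lfloor\log_4|\Omega|\rfloor\geq1$ and $u_k=u(4^k)$.

**Definition 5 (Plan).** A plan consists of a processor $o$, a walk from each source to $o$, and the following data for each level $k\in[1,L]$:

- a partition of $\Omega$ into *cells* of at least $4^k$ atoms, and a processor for each cell, called its *hub*;
- for each atom $\omega$, a walk $\gamma_k(\omega)$ from $\omega$ to the hub of its cell.

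Level $L$ has a single cell, with hub $o$. Every walk has at most $2h$ links. The partitions need not be nested.

**Lemma 8.** There is $\Gamma=O(\kappa\log^2n)$ such that, for all lengths $\ell$, some plan has source walks of total length at most $\Gamma\Lambda$ and satisfies

$$\sum_{\omega\in\Omega}\ell(\gamma_k(\omega))\le\Gamma u_k\Lambda\qquad\text{for all }k\in[1,L].$$

*Proof.* We use the following fact three times. Suppose that, for every $r>0$, at most $b/r$ entries of a list of at most $|\Omega|$ numbers in $[0,\infty]$ exceed $r$. Then the $i$-th largest entry is at most $b/i$, so the sum of the list is at most $b(1+\ln|\Omega|)$.

Let $o$ minimize $g$. If $g(x)<\infty$, then $B(x,g(x))$ and $B(o,g(o))$ share an atom. So $x$ has a walk to $o$ with at most $2h$ links and length at most $2g(x)$. Lemma 7(a) and the fact above bound the total length of these walks for the sources.

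For level $k$, let $m=4^k$ if $k<L$, and $m=|\Omega|$ if $k=L$. In both cases $u(m)\le4u_k$. Place any $m$ atoms in a *central* cell with hub $o$. Lemma 7(b) applies to those of them with $g>r$. Hence their walks to $o$ have total length $O(\kappa\log^2n)\,u_k\Lambda$.

To assign the other atoms, increase $r$ from $0$ through the finitely many values at which the balls change. At each value, apply these rules for as long as possible.

- If some ball $B(x,r)$ contains $m$ unassigned atoms, they form a new cell with hub $x$.
- An unassigned atom with $g(\omega)\le r$ joins the central cell.

An atom assigned at value $r$ has a walk to its hub with at most $2h$ links and length at most $2r$. The atoms that remain unassigned after value $r$ satisfy the hypothesis of Lemma 7(b). Therefore all atoms are eventually assigned, and these walks also have total length $O(\kappa\log^2n)\,u_k\Lambda$. ∎

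### D. Random subgraphs

Given a plan, each terminal draws a subgraph by a branching process. Let $\Pi_k$ be the matrix that averages a vector in $\mathbb R^\Omega$ over the cells of level $k$. It is symmetric and doubly stochastic, and its entries are at most $4^{-k}$. Let $L'=\lfloor\log_4(KZ)\rfloor$, so that $1\le L'\le L$. The process has the following parameters.

| | Top level $k^*$ | Start atom $\omega^*$ | Mass $w_k$ for $0\le k<k^*$ | Initial walk |
|---|---|---|---|---|
| Source | $L$ | uniform in $\Omega$ | $Ku_k$ | its walk to $o$ |
| Sink | $L'$ | uniform among its own atoms | $Ru_k$ | the tether of $\omega^*$ |

In both cases set $w_{k^*}=|\Omega|$. Write $\alpha_k$ for the masses of a source and $\beta_k$ for those of a sink. We have

$$u_k=2^k\sqrt{Z/K}\quad(k\le L'),\qquad u_k=4^k/K\quad(k>L'). \tag{5}$$

Moreover, $Ku_L\le|\Omega|\le4Ku_L$ and $Ru_{L'}\le|\Omega|\le2Ru_{L'}$. So at all levels, including the top ones,

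$$Ku_k\le\alpha_k\le4Ku_k,\qquad Ru_k\le\beta_k\le2Ru_k. \tag{6}$$

Start with the vector $\nu_{k^*}=|\Omega|\,\mathbf e_{\omega^*}$. For $k=k^*,\dots,1$, draw independently for each atom

$$\nu_{k-1}(\omega)=w_{k-1}\cdot\operatorname{Poisson}\big((\Pi_k\nu_k)(\omega)/w_{k-1}\big).$$

The subgraph consists of the initial walk, together with every $\gamma_k(\omega)$ such that $k\in[1,k^*]$ and $\nu_k(\omega)+\nu_{k-1}(\omega)>0$.

An atom in the support of $\nu_{k-1}$ shares its level-$k$ cell with an atom in the support of $\nu_k$. Hence the subgraph is connected, contains the processors of the support of $\nu_0$, and has radius $O(hL)=O(T\log^2n)$ around the terminal.

**Lemma 9.** If all terminals use the plan of Lemma 8, then the expected total length of their subgraphs is $O(\lambda\log^5n)\Lambda$.

*Proof.* Each step maps the mean $\mathbb E\nu_k$ to $\Pi_k\mathbb E\nu_k$. Thus $\mathbb E\nu_k=\mathbf 1$ for each source, and the vectors $\mathbb E\nu_k$ of the sinks sum to $R\mathbf 1$ for $k\le L'$.

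The value $\nu_k(\omega)$ is an integer multiple of $w_k$. By Markov's inequality and (6), the expected number of terminals with $\nu_k(\omega)>0$ is at most $2/u_k$. So $\gamma_k(\omega)$ is used by at most $2/u_k+2/u_{k-1}\le10/u_k$ terminals in expectation, and each level costs at most $10\Gamma\Lambda$.

The initial walks cost at most $\Gamma\Lambda$ for the sources, and at most $t\Lambda$ in expectation for the sinks. The total is at most $(10L\Gamma+\Gamma+t)\Lambda$. ∎

**Lemma 10.** Let a source and a sink draw their subgraphs independently, from any two plans. The subgraphs share a processor with probability at least $1/(24(L+1))$.

*Proof.* The Poisson variables are conditionally independent, and their variances equal their means. Therefore

$$\mathbb E[\nu_{k-1}\nu_{k-1}^\intercal]=\Pi_k\,\mathbb E[\nu_k\nu_k^\intercal]\,\Pi_k+w_{k-1}\operatorname{diag}(\mathbb E\nu_{k-1}).$$

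At the top level, $\mathbb E[\nu_{k^*}\nu_{k^*}^\intercal]=w_{k^*}\operatorname{diag}(\mathbb E\nu_{k^*})$. With $\mathbf Q_k=\Pi_1\cdots\Pi_k$ and $\mathbf Q_0=\mathbf I$, it follows that

$$\mathbb E[\nu_0\nu_0^\intercal]=\sum_{k=0}^{k^*}w_k\,\mathbf Q_k\operatorname{diag}(\mathbb E\nu_k)\,\mathbf Q_k^\intercal. \tag{7}$$

Mark the vectors and matrices of the sink with primes, and let $Y=\langle\nu_0,\nu'_0\rangle$. If $Y>0$, the subgraphs meet. For the source, $\mathbb E\nu_k=\mathbf 1$. For the sink, the entries of $\mathbb E\nu'_{k'}$ sum to $|\Omega|$. Hence $\mathbb EY=|\Omega|$, and by independence and (7),

$$\mathbb EY^2=\sum_{k=0}^{L}\sum_{k'=0}^{L'}\alpha_k\beta_{k'}\sum_{\omega}\mathbb E\nu'_{k'}(\omega)\,\big\|\mathbf Q_k^\intercal\mathbf Q'_{k'}\mathbf e_\omega\big\|_2^2 .$$

Multiplication by a doubly stochastic matrix, on either side, does not increase the largest entry of a matrix. So $\mathbf Q_k^\intercal\mathbf Q'_{k'}\mathbf e_\omega$ is a probability vector with entries at most $4^{-\max(k,k')}$. Its squared norm obeys the same bound. By (6),

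$$\mathbb EY^2\le8|\Omega|\sum_{k,k'}KR\,u_ku_{k'}\,4^{-\max(k,k')}.$$

By (5), the summand equals $|\Omega|\,2^{-|k-k'|}$ when $k\le L'$. When $k>L'$, it equals $Ru_{k'}\le|\Omega|\,2^{k'-L'}$. For each $k$, the sum over $k'$ is thus at most $3|\Omega|$. Hence $\mathbb EY^2\le24(L+1)|\Omega|^2$, and $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$ completes the proof. ∎

### E. From lengths to loads

**Theorem 2.** Suppose that a schedule with $T$ rounds and loads $C_e$ satisfies the partition condition with slack $1\le\lambda=O(\log n)$. Then there is a tree system of depth $O(T\log^2n)$ in which each link $e$ belongs to $O(\lambda C_e\log^7n)$ trees.

*Proof.* For a plan $\pi$, let $c_\pi(e)$ be the expected number of subgraphs that contain $e$ when all terminals use $\pi$. By Lemma 9, for every $\ell\ge0$ some plan satisfies

$$\sum_e\ell_e\,c_\pi(e)\le O(\lambda\log^5n)\sum_e\ell_eC_e.$$

There are finitely many plans. By the minimax theorem, some distribution on plans satisfies $\mathbb E\,c_\pi(e)=O(\lambda C_e\log^5n)$ for all $e$ simultaneously.

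Let each terminal draw a plan from this distribution, and then a subgraph from that plan. Repeat this $\lceil24(L+1)\ln(4KR)\rceil=O(\log^2n)$ times, with all draws independent. Give each terminal the union of its subgraphs.

By Lemma 10, a given source and sink fail to meet with probability at most $1/(4KR)$. The number of drawn subgraphs that contain $e$ is a sum of independent indicators with mean $O(\lambda C_e\log^7n)$. Since $C_e\ge1$, the Chernoff bound shows that it is $O(\lambda C_e\log^7n)$ except with probability $1/(4N^2)$.

With probability at least $1/2$, none of these failures occurs. Replace each union by a breadth-first spanning tree rooted at its terminal. ∎

## VI. Decentralized encoding on arbitrary networks

We now apply the results above to the full schedule.

**Theorem 3.** For every connected undirected network with positive integer capacities, every placement of the terminals, and every finite field, linear algorithms satisfy

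$$T_{\rm spec}\le T_{\rm univ}\le T_{\rm tree},\qquad \tau\le T_{\rm tree},$$

$$T_{\rm tree}=O(\tau\log^7n),\qquad T_{\rm tree}=O(T_{\rm spec}\log^8n).$$

In particular, all four quantities agree up to factors polylogarithmic in $n$.

*Proof.* The first line is (2) and Lemma 4. It also shows that $\tau,T_{\rm spec}\le n^2$.

Suppose that the full schedule with $T\le n^2$ rounds has slack $\lambda=O(\log n)$. Theorem 2 gives trees of depth $d=O(T\log^2n)$, with at most $bc_e$ trees on each link $e$, where $b=O(\lambda T\log^7n)$.

We schedule the broadcasts by random delays [19]. Each source tree waits for an independent, uniformly random number of stages, out of $\lceil b/\log n\rceil$ possibilities, and then advances one level per stage. The number of trees that use $e$ in a given stage is a sum of independent indicators with mean at most $c_e\log n$. There are polynomially many links and stages. By the Chernoff bound, some choice of delays makes all these numbers $O(c_e\log n)$.

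Each stage then takes $O(\log n)$ rounds, and the broadcasts take $O(b+d\log n)$ rounds. The reduce operations are scheduled in the same way, with time reversed. Hence $T_{\rm tree}=O(\lambda T\log^7n)$.

Taking $T=\tau$ and $\lambda=1$ gives the first bound of the second line. Taking $T=T_{\rm spec}$, with $\lambda=O(\log n)$ from Theorem 1, gives the other. ∎

The proof of Theorem 2 is existential. However, a nearly optimal algorithm can be found without finding the trees.

**Theorem 4.** There is a randomized procedure, running in time polynomial in $n$, $\sum_ec_e$ and $\log q$, that with probability at least $1-1/n$ outputs a universal algorithm with $O(T_{\rm spec}\log^9n)$ rounds. If $q>(2KRT_{\rm univ})^{KR}$, the algorithm takes at most $2T_{\rm univ}$ rounds. The coding scheme for a given $\mathbf A$ is found by solving one linear system.

*Proof.* For $T=1,2,\dots,KN$, let $b$ be the least positive integer with $q^b\ge2KRT$, so that $b=O(\log n)$. Draw $\lceil\log_2n\rceil$ random pairs $(\theta,\theta')$ over $\mathbb F_{q^b}$ for the full schedule. Stop as soon as $\mathbf M(\theta,\theta')$ has rank $KR$. Lemma 3 then gives a universal algorithm with $2bT$ rounds.

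By Lemmas 3 and 4, the procedure stops at some $T\le T_{\rm tree}$ with probability at least $1-1/n$, and Theorem 3 gives the first bound. Under the assumption on $q$, Theorem 1 shows that the full schedule with $T_{\rm univ}$ rounds already has full rank. The procedure then stops at some $T\le T_{\rm univ}$ with the same probability, and $b=1$. ∎

**Remark 2 (Familiar bounds).** Suppose that each processor hosts one source and one sink, and has links of total capacity $p$. The partition into singletons gives $\tau\ge(\sqrt K-1)/p$, which is the order of the lower bound in [1]. A partition into two parts, with $I$ in one and $J$ in the other, gives the cut-set bound up to a factor of $2$.

**Remark 3 (Other partitions are needed).** Take a $3$-regular expander on $m$ processors, and attach a path of $m-1$ further processors to each of them. Use unit capacities and one source and one sink per processor, so that $N=K=R=m^2$.

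Every permutation can be routed in $\widetilde O(\sqrt N)$ rounds, by routing $m$ permutations on the expander. So all cut-set bounds are met within that time. The number of junctions is $O(NT^2)$, so counting coefficients gives only $T=\Omega(\sqrt N)$.

Now partition the processors into the $m$ paths, each together with its expander vertex. Every part has $\phi,\psi\le m+3T$. Thus $m(m+3\tau)^2\ge m^4$, and Theorem 3 gives $T_{\rm spec}=\widetilde\Omega(N^{3/4})$.

## VII. Discussion and Future Work

We characterized the time of universal linear encoding on all undirected networks, up to polylogarithmic factors. The characterization is expressed through maximum flows and does not depend on the field. Within these factors, the two-phase structure of prepare-and-shoot is optimal on every such network, and a typical code admits no faster specific algorithm.

Several questions remain. We have not optimized the logarithmic exponents, and we do not know the true gap between $\tau$ and $T_{\rm univ}$. Section IV applies to directed networks as well, but Section V uses each link in both directions. The lower bounds concern linear algorithms and the majority of matrices. They do not cover nonlinear algorithms, or structured families such as Reed–Solomon codes, for which [1] obtains faster algorithms in special cases.
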